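\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Smooth Exact Penalty Functions: When Does Newton's Method Work?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The exact penalty functions of Huyer and Neumaier are meant to be minimized by methods of smooth optimization. We study
whether Newton's method can minimize them. For the family $f(x) + \|c(x)\|^2 / (2\mu^{\alpha}) + \lambda \mu^{\sigma}$
with $\alpha \ge \max\{1, \sigma\}$ we show that step sizes making the method convergent on all nondegenerate problems
exist if and only if $\sigma > 1$. In particular, the standard function with $\alpha = \sigma = 1$ defeats every line
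search, even on strongly convex quadratic programs. For $\sigma > 1$ we obtain a linear rate when
$\alpha < 2(\sigma - 1)$, and the sharp exponent of the polynomial rate of the short-step method when
$\alpha > 2(\sigma - 1)$. Trust regions turn out to be less reliable than a line search: for every member of the family
a trust-region Newton method can converge to nonstationary points from an open set of starting points.
\end{abstract}

\section{Introduction}

Exact penalization replaces a constrained problem with a single unconstrained one, usually at the price of
differentiability. Huyer and Neumaier \cite{HN} suggested avoiding this loss by means of an additional variable.
Consider the problem
\begin{equation} \label{Problem}
  \min f(x) \quad \text{subject to} \quad c(x) = 0,
\end{equation}
where $f \colon \mathbb{R}^n \to \mathbb{R}$ and $c \colon \mathbb{R}^n \to \mathbb{R}^m$ are twice continuously
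differentiable and $1 \le m < n$. If the optional shift and barrier terms are omitted, and the additional variable
enters through powers, then the penalty function takes the form
\begin{equation} \label{PenFunc}
  F_{\lambda}(x, \mu) = f(x) + \frac{\| c(x) \|^2}{2 \mu^{\alpha}} + \lambda \mu^{\sigma}, \quad \mu > 0.
\end{equation}
Here $\lambda > 0$ and the norm is Euclidean. One sets $F_{\lambda}(x, 0) = f(x)$ for feasible $x$, and
$F_{\lambda}(x, 0) = +\infty$ otherwise. Throughout the article
$$
  \alpha \ge 1, \quad 0 < \sigma \le \alpha,
$$
and the function with $\alpha = \sigma = 1$ is called \textit{standard}. Dolgopolik \cite[Theorem~5]{D1} proved that
for these exponents $F_{\lambda}$ is exact at every local minimizer $x^*$ of (\ref{Problem}) at which $c$ is metrically
subregular. That is, $(x^*, 0)$ is a local minimizer of $F_{\lambda}$ for all large $\lambda$.

Functions of this type were studied further in \cite{WMZ, LLTWY, D2, D3}. Their attraction is that they are smooth for
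$\mu > 0$, so that a smooth solver can be run on them. However, the point $(x^*, 0)$ which the solver must find is a
point of discontinuity of $F_{\lambda}$, and the usual convergence theorems say nothing about it. To the best of our
knowledge, the published analyses take a minimizer or a stationary point of the penalized problem, possibly an
approximate one, as given. They do not ask whether Newton's method can produce it.

Several failures of smooth methods are known in other settings. Mascarenhas \cite{Mascarenhas} and Jarre and Toint
\cite{JT} designed functions on which Newton's method fails with particular line searches (see also \cite{BMN}). Asl and
Overton \cite{AO} showed that the gradient method can stall at a kink of a convex function because its step sizes are
summable. Closest in spirit to our first theorem is the nonconvex example of W\"achter and Biegler \cite{WB}, in which
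the positivity of certain variables cuts the Newton steps of interior point methods short, regardless of the line
search.

In this article we determine how Newton's method behaves on the whole family (\ref{PenFunc}). The answer depends on the
exponents in a way that exactness does not detect. With a line search, the threshold is $\sigma = 1$. For
$\sigma \le 1$ no choice of step sizes helps, even for convex problems, while for $\sigma > 1$ an explicit rule gives
convergence with a rate. Trust regions and cubic regularization, which are the usual remedies for failures of a line
search, do worse. For $\sigma < 2$ and large $\lambda$ they stall near every regular feasible point of every problem, and
for $\sigma \ge 2$ a trust-region method still fails from an open set of starting points.

Section~\ref{SctnSystem} describes the methods and puts the Newton system into a convenient form.
Section~\ref{SctnLineSearch} is devoted to line searches, and Section~\ref{SctnTrustRegion} to trust regions and
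regularization.

\section{How Does Newton's Method Treat the Additional Variable?}
\label{SctnSystem}

We consider two classes of finite or infinite sequences of points $\xi_k = (x_k, \mu_k)$ with $\mu_k > 0$. No positive
lower bound on $\mu$ is imposed, since such a bound in general destroys exactness.

\begin{definition}
We call $\{ \xi_k \}$ a \textit{Newton sequence}, if $\xi_{k + 1} = \xi_k + t_k s_k$, where $t_k > 0$ and
$\nabla^2 F_{\lambda}(\xi_k) s_k = - \nabla F_{\lambda}(\xi_k)$. The step sizes $t_k$ are otherwise arbitrary.
\end{definition}

\begin{definition} \label{DefReg}
We call $\{ \xi_k \}$ a \textit{regularized Newton sequence} with constant $\eta > 0$, if $\xi_{k + 1} = \xi_k + s_k$,
and for some $\nu_k \ge 0$ one has
\begin{gather*}
  \nabla^2 F_{\lambda}(\xi_k) + \nu_k I \succeq 0, \quad
  (\nabla^2 F_{\lambda}(\xi_k) + \nu_k I) s_k = - \nabla F_{\lambda}(\xi_k), \\
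  F_{\lambda}(\xi_k) - F_{\lambda}(\xi_{k + 1}) \ge \eta \nu_k \| s_k \|^2.
\end{gather*}
\end{definition}

\begin{remark}
Let $Q(s) = \langle \nabla F_{\lambda}, s \rangle + \frac12 \langle \nabla^2 F_{\lambda} s, s \rangle$. A global minimizer
$s$ of $Q$ on the ball $\| s \| \le \Delta$ satisfies the first two conditions with some $\nu \ge 0$, and
$\| s \| = \Delta$ if $\nu > 0$ \cite[Chapter~7]{CGT}. These conditions imply $-Q(s) \ge \nu \| s \|^2 / 2$. A global
minimizer of $Q(s) + M \| s \|^3 / 3$ satisfies them with $\nu = M \| s \|$ \cite[Theorem~3.1]{ARC}, and it decreases this
cubic model by at least $\nu \| s \|^2 / 6$. Thus Definition~\ref{DefReg} covers the trust-region method and cubic
regularization with exactly solved subproblems and a positive acceptance threshold, for any rule of updating $\Delta$ or
$M$.
\end{remark}

At a point $(x, \mu)$ with $\mu > 0$ we write $c = c(x)$, $J = c'(x)$, and
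\begin{gather*}
  \varepsilon = \mu^{\alpha}, \quad u = \frac{c}{\varepsilon}, \quad
  \Phi = \frac{\| c \|^2}{2 \varepsilon}, \quad \Psi = \lambda \mu^{\sigma}, \\
  W = \nabla^2 f(x) + \sum_{i = 1}^m u_i \nabla^2 c_i(x), \quad
  D = \sigma (\sigma - 1) \Psi - \alpha (\alpha - 1) \Phi.
\end{gather*}
The pseudoinverse of $J$ is denoted by $J^{\dagger}$. A subscript $k$ refers to the point $\xi_k$, and a subscript $+$ to
the point reached after a step. Steps are written as $s = (d, - \tau \mu)$, so that $\tau$ is the relative decrease of
$\mu$. As in Gould's treatment of the quadratic penalty function \cite{Gould}, we regard the linearized multiplier
estimate as a separate unknown.

\begin{proposition} \label{PrpSystem}
For any $s = (d, -\tau \mu)$ one has
\begin{equation} \label{Hess}
  \langle \nabla^2 F_{\lambda} s, s \rangle =
  \langle W d, d \rangle + \frac{1}{\varepsilon} \| J d + \alpha \tau c \|^2 + D \tau^2.
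\end{equation}
Furthermore, $(\nabla^2 F_{\lambda} + \nu I) s = - \nabla F_{\lambda}$ if and only if for some $v \in \mathbb{R}^m$
\begin{align}
  (W + \nu I) d + J^T v &= - \nabla f(x), \label{E1} \\
  J d + (1 + \alpha \tau) c &= \varepsilon v, \label{E2} \\
  (D + \nu \mu^2) \tau &= \alpha \Phi + \sigma \Psi - \alpha \langle c, v \rangle. \label{E3}
\end{align}
\end{proposition}

\begin{proof}
One has $\nabla_x F_{\lambda} = \nabla f + J^T u$ and
$$
  \partial_{\mu} F_{\lambda} = \lambda \sigma \mu^{\sigma - 1} - \frac{\alpha}{2} \mu^{\alpha - 1} \| u \|^2
  = \frac{\sigma \Psi - \alpha \Phi}{\mu}.
$$
The derivative of $u$ along $s$ is $\dot{u} = (J d + \alpha \tau c) / \varepsilon$. Hence
$$
  \nabla^2 F_{\lambda} s = \Big( W d + J^T \dot{u}, \; - \frac{D \tau + \alpha \langle c, \dot{u} \rangle}{\mu} \Big).
$$
Taking the inner product with $s$ gives (\ref{Hess}). Putting $v = u + \dot{u}$ and using
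$\langle c, u \rangle = 2 \Phi$ gives (\ref{E1})--(\ref{E3}).
\end{proof}

Equation (\ref{E3}) suggests what to expect. For $c = 0$ and $\nu = 0$ it reads $(\sigma - 1) \tau = 1$. If $\sigma > 1$,
then a fixed fraction of the Newton step keeps $\mu$ positive. If $\sigma = 1$, then $\tau$ is unbounded near the
feasible set, and the admissible fractions tend to zero. If $1 < \sigma < 2$, then the full step leaves the domain, and a
regularized method can shorten it only by taking $\nu$ at least of order $\mu^{\sigma - 2}$, which also freezes $x$.

\section{Newton's Method with a Line Search}
\label{SctnLineSearch}

We begin with the case $\sigma \le 1$, and show that the method fails on the most favourable problems. Let
$c(x) = A x - b$, where $A$ has rank $m$. Wherever $W = \nabla^2 f(x)$ is positive definite, put
$$
  S(x) = A W^{-1} A^T, \quad p(x) = S(x)^{-1} \big( c(x) - A W^{-1} \nabla f(x) \big).
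$$
At a solution $x^*$ the vector $p(x^*)$ is the Lagrange multiplier. For the standard function one has
$\inf_{\mu} F_{\lambda}(x, \mu) = f(x) + \sqrt{2 \lambda} \| c(x) \|$ (cf.~\cite{D2}). Therefore for
$\overline{x} = x^*$ the condition on $\lambda$ below says only that $\lambda$ exceeds the least exact penalty parameter.

\begin{theorem} \label{ThmFailure}
Let $\sigma \le 1$, $c(x) = A x - b$, and let $\overline{x}$ be a feasible point at which $\nabla^2 f$ is positive
definite.
\begin{enumerate}
\item Suppose that $\alpha = \sigma = 1$ and $2 \lambda > \| p(\overline{x}) \|^2$. Then there exist $C, \delta > 0$ such
that every Newton sequence with $\| x_0 - \overline{x} \| + \mu_0 \le \delta$ satisfies
$$
  \sum_k \| x_{k + 1} - x_k \| \le C \big( \mu_0 + \| c(x_0) \| \big).
$$

\item For all other exponents no Newton sequence on which $F_{\lambda}$ is bounded converges to $(\overline{x}, 0)$.
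\end{enumerate}
\end{theorem}

\begin{proof}
Put $M = (S(x) + \varepsilon I)^{-1}$ and $\widehat{p} = M S(x) p(x)$. Then $\| \widehat{p} \| \le \| p(x) \|$ and
$\| M \| \le \| S(x)^{-1} \|$. Eliminating $d$ from (\ref{E1})--(\ref{E3}) with $\nu = 0$ one gets
\begin{equation} \label{Reduced}
  v = \widehat{p} + \alpha \tau M c, \quad
  \big( D + \alpha^2 \langle M c, c \rangle \big) \tau = \alpha \Phi + \sigma \Psi - \alpha \langle c, \widehat{p} \rangle.
\end{equation}

1. Here $D = 0$. If $c = 0$, then (\ref{Reduced}) has no solution, and the sequence ends. Otherwise, the inequality
$\| c \| \| p(x) \| \le \Psi + \Phi \| p(x) \|^2 / (2 \lambda)$ yields
\begin{equation} \label{Speed}
  \tau \mu \ge \kappa(x) := \frac{1}{2 \| S(x)^{-1} \|} \Big( 1 - \frac{\| p(x) \|^2}{2 \lambda} \Big),
\end{equation}
provided $\kappa(x) > 0$. Fix a closed ball about $\overline{x}$ on which $\nabla^2 f$ is positive definite and $\kappa$
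is positive. Consider a step of size $t$ from a point with $x$ in this ball, and denote by $C$ constants that do not
depend on the step.

Put $\beta = t \tau$ and $N = \mu + \| c \|$. Since $\mu_+ = (1 - \beta) \mu > 0$, one has $0 < \beta < 1$, and
(\ref{Speed}) gives $t \le C \beta \mu$. By (\ref{Reduced}) and (\ref{E1}),
$$
  t \| v \| \le C \beta N, \quad t \| d \| \le C \beta N.
$$
By (\ref{E2}), $c_+ = (1 - \beta - t) c + t \mu v$. Consequently,
$$
  N_+ \le (1 - \beta + C \beta \mu) N \le (1 - \beta / 2) N,
$$
if $\mu$ is small. Hence $\| x_+ - x \| \le C (N - N_+)$. Summing up, one sees that the length of the path does not
exceed $C N_0$ as long as the steps start in the ball. Since $\mu_k$ decreases and $N_0 \to 0$ as $\delta \to 0$,
induction shows that for small $\delta$ all steps start there.

2. Now $\sigma < \alpha$. Suppose that such a sequence exists. Along it $\varepsilon = o(\Psi)$, so that
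$\| c \| = \sqrt{2 \varepsilon \Phi} = o(\Phi + \Psi)$. Thus the right-hand side of the second equation in
(\ref{Reduced}) is eventually positive. Next, $\langle M c, c \rangle = O(\varepsilon \Phi)$. If $\alpha > 1$, then
$D \le - \alpha (\alpha - 1) \Phi$. If $\alpha = 1$, then $D = - \sigma (1 - \sigma) \Psi$, while
$\varepsilon \Phi = o(\Psi)$, because $\Phi$ is bounded. In both cases the coefficient of $\tau$ is eventually
nonpositive. Therefore $\tau_k < 0$ for all large $k$, and $\mu_k$ increases, which is a contradiction.
\end{proof}

Thus, if Newton's method for the standard function starts much closer to the set $\{ c(x) = 0, \ \mu = 0 \}$ than to
the solution, then it cannot cover the remaining distance. For quadratic problems the failure is global.

\begin{corollary}
Let $\alpha = \sigma = 1$, $c(x) = A x - b$, and let $f$ be a strongly convex quadratic function. Suppose that
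$2 \lambda > \| p \|^2$, where $p$ is the Lagrange multiplier, and denote by $P$ the orthogonal projector onto $\ker A$.
Then $\kappa$ in (\ref{Speed}) is a positive constant, and every Newton sequence satisfies
$$
  \sum_k t_k \le \frac{\mu_0}{\kappa}, \quad P \nabla f(x_k) = \prod_{j < k} (1 - t_j) \, P \nabla f(x_0).
$$
In particular, if $P \nabla f(x_0) \ne 0$ and no $t_k$ equals one, then the solution is not a cluster point of
$\{ x_k \}$. The condition on $t_k$ holds automatically when $\mu_0 < \kappa$.
\end{corollary}

\begin{proof}
Here $S(x)$ is constant and $p(x) \equiv p$. Hence (\ref{Speed}) gives $\mu_k - \mu_{k + 1} \ge \kappa t_k$ for all $k$.
Applying $P$ to (\ref{E1}) gives the product formula. A product of nonzero factors $1 - t_j$ with summable $t_j$ is
bounded away from zero, whereas $P \nabla f$ vanishes at the solution.
\end{proof}

For instance, for $f(z, y) = (z^2 + y^2) / 2$ and $c(z, y) = y$ the standard function is convex, and $\kappa = 1/2$ for
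all $\lambda$. If $\mu_0 \le 1/4$, then $|z_k| \ge |z_0| / 2$ for all $k$, whatever line search is used.

We now pass to the case $\sigma > 1$, and allow nonlinear constraints and a nonconvex objective function. Let $x^*$ be a
\textit{nondegenerate} solution. This means that $c(x^*) = 0$, the matrix $J^* = c'(x^*)$ has rank $m$, there exists $p$
with $\nabla f(x^*) + (J^*)^T p = 0$, and $W^* = \nabla^2 f(x^*) + \sum_i p_i \nabla^2 c_i(x^*)$ is positive definite on
$\ker J^*$. If $\sigma = \alpha$, we also assume that $2 \lambda > \| p \|^2$. These assumptions are in force for the
rest of the section. Denote
$$
  \gamma = \frac{\alpha}{\sigma - 1} > 1, \quad e = x - x^*.
$$

\begin{proposition} \label{PrpStep}
There exists $C_0 > 0$ such that for any $\omega > 0$ one can find $\delta, h_0 > 0$ with the following property. If
$\max\{ \| e \|, \varepsilon, \| u - p \| \} \le \delta$, then $\nabla^2 F_{\lambda}(x, \mu)$ is positive definite, and
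for the Newton step of size $t \le h_0$ one has $\mu_+ > 0$ and
\begin{gather}
  \| d + e \| + \| v - p \| \le \omega \| e \| + C_0 \varepsilon, \quad \| J d \| \le C_0 \varepsilon, \label{EstD} \\
  | \varepsilon_+ - (1 - \gamma t) \varepsilon | \le \omega t \varepsilon, \label{EstEps} \\
  \Big\| u_+ - (1 - t) u - t v - \frac{c(x + t d) - c - t J d}{\varepsilon_+} \Big\| \le C_0 t^2. \label{EstU}
\end{gather}
\end{proposition}

\begin{proof}
Put $\pi = \mu^{\alpha - \sigma} / \lambda$. After division by $\Psi$, equation (\ref{E3}) with $\nu = 0$ becomes
$$
  \Big( \sigma (\sigma - 1) - \alpha (\alpha - 1) \pi \frac{\| u \|^2}{2} \Big) \tau =
  \sigma + \alpha \pi \Big( \frac{\| u \|^2}{2} - \langle u, v \rangle \Big).
$$
Together with (\ref{E1}) and (\ref{E2}) this is a linear system for $(d, v, \tau)$, whose coefficients converge as
$(x, \mu, u) \to (x^*, 0, p)$. In the limit the first two equations are $W^* d + (J^*)^T (v - p) = 0$ and $J^* d = 0$. By
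nondegeneracy their matrix is nonsingular, and $d = 0$, $v = p$. The third equation then becomes a positive multiple of
$(\sigma - 1) \tau = 1$, the factor being $\sigma$ if $\sigma < \alpha$, and $\sigma (1 - \| p \|^2 / (2 \lambda))$ if
$\sigma = \alpha$. Hence for small $\delta$ the system has a unique solution, and
$(d, v, \tau) \to (0, p, 1 / (\sigma - 1))$ as $\delta \to 0$.

Since $\varepsilon_+ = (1 - t \tau)^{\alpha} \varepsilon$, this proves (\ref{EstEps}). By (\ref{E2}) both $J d$ and
$J d + c$ are $O(\varepsilon)$. Expanding $\nabla f + J^T p$ and $c$ about $x^*$ one obtains
\begin{align*}
  \| W^* (d + e) + (J^*)^T (v - p) \| &\le o(1) \big( \| d \| + \| e \| + \| v - p \| \big), \\
  \| J^* (d + e) \| &\le O(\varepsilon) + o(1) \big( \| d \| + \| e \| \big),
\end{align*}
where $o(1) \to 0$ as $\delta \to 0$. The nonsingularity of the limit matrix now gives (\ref{EstD}). To get
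(\ref{EstU}), divide the equality $c + t J d = \varepsilon ((1 - t - \alpha t \tau) u + t v)$, which follows from
(\ref{E2}), by $(1 - t \tau)^{\alpha} \varepsilon$.

Finally, there exists $\kappa > 0$ such that for small $\delta$ one has $D \ge \kappa \varepsilon$ and, by nondegeneracy,
$W + J^T J / \varepsilon \succeq \kappa I$. For an arbitrary pair $(d, \tau)$ put $d' = d + \alpha \tau J^{\dagger} c$.
Since $c = O(\varepsilon)$, the form (\ref{Hess}) is at least
$$
  \kappa \| d' \|^2 + \kappa \varepsilon \tau^2 - O(\varepsilon) |\tau| \| d' \| - O(\varepsilon^2) \tau^2,
$$
and this expression is positive definite for small $\varepsilon$.
\end{proof}

Fix $B \ge \max\{ 1, 2 C_0, 2 C_0 / (\gamma - 1) \}$, and put $r = \| e \| + B \varepsilon$ and
$\widehat{r} = \| e \| - B \varepsilon$. We always take $\omega \le \min\{ 1/2, (\gamma - 1) / 4 \}$ and $h_0 \le 1/2$.
Since $e_+ = (1 - t) e + t (d + e)$, estimates (\ref{EstD}) and (\ref{EstEps}) imply
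\begin{equation} \label{EstR}
  r_+ \le \big( 1 - (1 - \omega) t \big) r, \quad \widehat{r}_+ \ge \big( 1 - (1 + \omega) t \big) \widehat{r}.
\end{equation}
Introduce the set
$$
  \mathcal{N}_{\delta} = \big\{ (x, \mu) \mid \mu > 0, \ r \le \delta, \ \| u - p \| \le \delta \big\}.
$$
Because $\nabla_x F_{\lambda} = \nabla f + J^T u$, it consists of points near $(x^*, 0)$ at which
$\nabla_x F_{\lambda}$ is small.

\begin{theorem} \label{ThmConvergence}
Let $\sigma > 1$. For every sufficiently small $\delta > 0$ there exists $\overline{h} > 0$ such that for any
$h \in (0, \overline{h}]$ and $\xi_0 \in \mathcal{N}_{\delta}$ the Newton sequence with
\begin{equation} \label{StepRule}
  t_k = \frac{h}{\max\{ 1, \| d_k \|^2 / \mu_k^{\alpha} \}}
\end{equation}
is well defined, stays in $\mathcal{N}_{\delta}$, and converges to $(x^*, 0)$. Moreover:
\begin{enumerate}
\item if $\gamma < 2$, then $t_k = h$ for all large $k$, and $r_k \to 0$ linearly;

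\item if $\gamma \ge 2$, and $a > 0$ satisfies $a (\gamma - 2) < 1$, then $r_k = O(k^{-a})$, provided $\delta$ and
$\overline{h}$ are small enough in terms of $a$.
\end{enumerate}
If $c$ is affine, then one can take $t_k \equiv h$ instead of (\ref{StepRule}), and the convergence is linear for every
$\gamma$.
\end{theorem}

\begin{proof}
Let $(x, \mu) \in \mathcal{N}_{\delta}$. By (\ref{EstD}), $\| v - p \| \le r / 2$ and $\| d \| \le 2 r$. By (\ref{EstU})
and Taylor's formula, there exists $C$ such that
$$
  \| u_+ - p \| \le (1 - t) \delta + \frac{t \delta}{2} + C t^2 \Big( 1 + \frac{\| d \|^2}{\varepsilon} \Big)
  \le \delta - \frac{t \delta}{2} + 2 C t h.
$$
Together with (\ref{EstR}) this shows that $\mathcal{N}_{\delta}$ is invariant when $h \le \delta / (4 C)$. For affine $c$
the term with $\| d \|^2$ is absent, so the same is true for $t = h$, and (\ref{EstR}) proves the last assertion.

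Put $T_k = \sum_{j < k} t_j$. For small $h$, (\ref{EstR}) and (\ref{EstEps}) yield
$$
  r_k \le r_0 \exp(-(1 - \omega) T_k), \quad \varepsilon_k \ge \varepsilon_0 \exp(-(\gamma + 2 \omega) T_k).
$$
Therefore $\| d_k \|^2 / \varepsilon_k = O(\exp(b T_k))$ with $b = \gamma - 2 + 4 \omega$.

If $\gamma < 2$, choose $\omega$ so that $b < 0$. Then the $t_k$ are bounded away from zero, $T_k \to \infty$, and
eventually $t_k = h$. If $\gamma \ge 2$, choose $\omega$ so that $a b \le 1 - \omega$. One has
$t_k \ge \kappa \exp(- b T_k)$ for some $\kappa > 0$, whence
$$
  \exp(b T_{k + 1}) - \exp(b T_k) \ge b t_k \exp(b T_k) \ge b \kappa.
$$
Thus $\exp(b T_k) \ge b \kappa k$, and $r_k = O(k^{-a})$.
\end{proof}

For curved constraints, such as a sphere, neither the threshold $\gamma = 2$ nor the exponent $1 / (\gamma - 2)$ can be
improved by any other rule that takes short steps within $\mathcal{N}_{\delta}$.

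\begin{theorem}
Let $\sigma > 1$, $\gamma > 2$ and $a (\gamma - 2) > 1$. Suppose that for some $w \in \mathbb{R}^m$ the matrix
$\sum_i w_i \nabla^2 c_i(x^*)$ is positive definite on $\ker J^*$. Then there exist $\delta, h > 0$ such that every
infinite Newton sequence in $\mathcal{N}_{\delta}$ with $t_k \le h$ and $\| x_0 - x^* \| > B \mu_0^{\alpha}$ satisfies
$\| x_k - x^* \| \ge k^{-a}$ for all large $k$.
\end{theorem}

\begin{proof}
Choose $\omega$ so that $b = \gamma - 2 - 5 \omega$ satisfies $a b > 1 + 2 \omega$. For small $\delta$ and $h$,
(\ref{EstR}) and (\ref{EstEps}) give
\begin{equation} \label{LowerE}
  \| e_k \| \ge \widehat{r}_0 \exp(-(1 + 2 \omega) T_k), \quad
  \varepsilon_k \le \varepsilon_0 \exp(-(\gamma - \omega) T_k),
\end{equation}
where $\widehat{r}_0 > 0$. If $\{ T_k \}$ is bounded, there is nothing to prove. Otherwise $e_k \to 0$ by (\ref{EstR}),
and $\varepsilon_k = o(\| e_k \|)$ by (\ref{LowerE}). Then (\ref{EstD}) shows that $d_k \to 0$,
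$\| d_k \| \ge \| e_k \| / 3$ for large $k$, and $J^* d_k = o(\| d_k \|)$. Hence, by Taylor's formula, for some
$\kappa > 0$ and all large $k$
$$
  \langle w, c(x_{k + 1}) - c(x_k) - t_k J_k d_k \rangle \ge \kappa t_k^2 \| e_k \|^2.
$$
Combining this with (\ref{EstU}), (\ref{LowerE}) and $\varepsilon_{k + 1} \le \varepsilon_k$ one obtains
$$
  \langle w, u_{k + 1} - u_k \rangle \ge \kappa' t_k^2 \exp(b T_k) - C t_k
$$
with $\kappa' > 0$. Since $\{ u_k \}$ is bounded, $\sum_{j < k} t_j^2 \exp(b T_j) = O(1 + T_k)$. By the Cauchy--Schwarz
inequality,
$$
  \exp(b T_k / 2) - 1 \le C \sum_{j < k} t_j \exp(b T_j / 2) = O \big( \sqrt{k (1 + T_k)} \big).
$$
Consequently, $\limsup T_k / \ln k \le 1 / b$, and the claim follows from (\ref{LowerE}).
\end{proof}

\section{Trust-Region and Regularized Newton Methods}
\label{SctnTrustRegion}

The next theorem requires neither convexity nor second order conditions, and $\overline{x}$ need not be stationary. Its
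last step is the trapping argument familiar from the theory of descent methods (cf.~\cite{AMA}). The main work is to
control the steps that increase $\mu$.

\begin{theorem} \label{ThmTrustRegion}
Let $\sigma < 2$, $\eta > 0$, and let $\overline{x}$ be a feasible point at which $c'$ has rank $m$. Then there exist
$\rho, \lambda_0, C > 0$ with the following property. Let $\lambda \ge \lambda_0$, and let a regularized Newton sequence
with constant $\eta$ satisfy $\| x_0 - \overline{x} \| \le \rho$, $\| x_{k + 1} - x_k \| \le \rho$ for all $k$, and
$E_0 := \mu_0^{2 - \sigma} + \Phi_0 + \Psi_0 \le 1$. Then
$$
  \sum_k \| x_{k + 1} - x_k \| \le \frac{C E_0}{\sqrt{\lambda}}.
$$
\end{theorem}

\begin{proof}
Fix a ball $U$ about $\overline{x}$ and $K \ge 1$ such that for $x \in U$ the matrix $J$ has rank $m$, the norms of
$\nabla f$, $J$ and $J^{\dagger}$ do not exceed $K$, and $\| W \| \le K (1 + \| u \|)$. Choose $\tau_1 > 1 / \alpha$ such
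that $(\alpha - 1) \tau_1 < 1$ and $(1 - \sigma) \tau_1 < 1$. Rewrite (\ref{E3}) as
\begin{equation} \label{E3b}
  \nu \mu^2 \tau = \alpha \big( 1 + (\alpha - 1) \tau \big) \Phi + \sigma \big( 1 - (\sigma - 1) \tau \big) \Psi
  - \alpha \langle c, v \rangle.
\end{equation}
Since $\sigma < 2$, there exists $\kappa > 0$ such that the coefficients of $\Phi$ and $\Psi$ are at least $2 \kappa$ for
all $\tau \in [-\tau_1, 1]$.

Let $\theta \in (0, 1)$ be a small number, to be chosen in terms of $K$, $\alpha$ and $\sigma$. Take
$\rho \le \theta / (6 K)$ such that $U$ contains the ball of radius $3 \rho$ about $\overline{x}$, and let
$\sqrt{\lambda_0} \ge 2 K / \theta$. The number $\lambda_0$ will be increased several times. All constants are
independent of $\lambda$.

Consider one step from a point with $\| x - \overline{x} \| \le 2 \rho$ and $\mu \le 1$. Note that $\tau < 1$. Write $F$
for the value of $F_{\lambda}$, and put $\Theta = \mu^{2 - \sigma}$ and $R = \sqrt{(\Phi + \Psi) / \varepsilon}$. Then
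$R \ge \sqrt{\lambda}$, $\| u \| \le \sqrt{2} R$ and $\| W \| \le 3 K R$. Hence
$\| \nabla f \| + \| W \| \| d \| \le \theta R$, and (\ref{E1}) implies
\begin{equation} \label{EstV}
  \| v \| \le K (\nu \| d \| + \theta R).
\end{equation}

\textit{Case 1: $\nu \| d \| \le \theta R$.} By (\ref{EstV}), $\| v \| \le 2 K \theta R$ and
$| \langle c, v \rangle | \le 3 K \theta \varepsilon R^2$. Suppose first that $\tau < - \tau_1$. Put
$d' = J^{\dagger} J d$ and $\tau' = \tau + 1 / \alpha$. By (\ref{E2}), $J d' + \alpha \tau' c = \varepsilon v$. Thus
(\ref{Hess}) and the positive semidefiniteness of $\nabla^2 F_{\lambda} + \nu I$ give
$$
  0 \le \langle (W + \nu I) d', d' \rangle + \varepsilon \| v \|^2 + (D + \nu \mu^2) (\tau')^2.
$$
One has $\| d' \| \le \| d \|$, and therefore $(\| W \| + \nu) \| d' \| \le 2 \theta R$. Also
$\| d' \| \le K \| J d \| \le C |\tau| \varepsilon R$ by (\ref{E2}). Hence the sum of the first two terms is at most
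$C \theta |\tau| \varepsilon R^2$, with $C$ independent of $\theta$. For small $\theta$ the right-hand side of (\ref{E3})
is at least $\sigma \varepsilon R^2 / 2$, so the third term is at most
$$
  - \frac{\sigma}{2} \Big( 1 - \frac{1}{\alpha \tau_1} \Big)^2 |\tau| \varepsilon R^2.
$$
For small $\theta$ this is a contradiction.

Thus $\tau \in [-\tau_1, 1)$. Fix $\theta$ so that, in addition, $3 \alpha K \theta \le \kappa$. Then (\ref{E3b}) gives
$\nu \mu^2 \tau \ge \kappa (\Phi + \Psi) \ge \kappa \lambda \mu^{\sigma}$. In particular, $\nu > 0$ and $\tau > 0$. Since
$\Theta - \Theta_+ \ge \min\{ 1, 2 - \sigma \} \tau \Theta$, one gets $\lambda / \nu \le C_1 (\Theta - \Theta_+)$ for some
constant $C_1$. Therefore
\begin{equation} \label{Lyapunov}
  \sqrt{\lambda} \| d \| \le C_1 (\Theta - \Theta_+) + C_2 (F - F_+)
\end{equation}
for any $C_2 \ge 1 / \eta$, because $\sqrt{\lambda} \| d \| \le \lambda / \nu + \nu \| d \|^2$.

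\textit{Case 2: $\nu \| d \| > \theta R$.} Now $\| v \| \le 2 K \nu \| d \|$ by (\ref{EstV}), and
\begin{equation} \label{BigDecrease}
  F - F_+ \ge \eta \nu \| d \|^2 \ge \eta \theta R \| d \| \ge \eta \theta \sqrt{\lambda} \| d \|.
\end{equation}
Inequality (\ref{Lyapunov}), with a larger $C_2$, will follow once we show that
$\Theta_+ - \Theta \le C \nu \| d \|^2$. One can suppose that $\tau < 0$. We claim that
\begin{equation} \label{EstTau}
  (1 + |\tau|) R \le C \nu \| d \|.
\end{equation}
This is clear if $|\tau| \le \tau_1$. Let $\tau < - \tau_1$. For large $\lambda_0$ one has
$f(x) - f(x_+) \le K \| d \| \le \eta \theta R \| d \| / 2$, and (\ref{BigDecrease}) implies
$$
  \frac{\eta \theta}{2} R \| d \| \le \Phi + \Psi - (1 + \tau_1)^{\sigma} \Psi.
$$
It follows that $\| d \| \le C \varepsilon R$ and $\Psi \le C \Phi$. The latter inequality means that
$R \le C \| u \|$. By (\ref{E2}),
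$$
  (\alpha |\tau| - 1) \| u \| \le \| v \| + \frac{K \| d \|}{\varepsilon} \le C \nu \| d \|,
$$
which proves (\ref{EstTau}), since $\alpha \tau_1 > 1$.

From (\ref{E3b}) and (\ref{EstTau}) one obtains
$$
  \nu \mu^2 |\tau| \le C \varepsilon R \big( (1 + |\tau|) R + \| v \| \big) \le C \varepsilon R \nu \| d \|.
$$
Applying (\ref{EstTau}) once more, and recalling that $\mu \le 1$ and $\sigma \le \alpha$, one arrives at
$$
  \Theta_+ - \Theta \le \mu^{2 - \sigma} |\tau| (2 + |\tau|)
  \le C \mu^{\alpha - \sigma} (2 + |\tau|) R \| d \| \le C \nu \| d \|^2.
$$
Thus (\ref{Lyapunov}) holds in both cases.

Put $\Lambda_k = \sum_{j < k} \| d_j \|$, and suppose that $\| x_j - \overline{x} \| \le 2 \rho$ and $\mu_j \le 1$ for all
$j < k$. This is true for $k = 1$. Summing (\ref{Lyapunov}) and using $F_{\lambda}(\xi_k) \ge f(x_0) - K \Lambda_k$ one
gets
$$
  \sqrt{\lambda} \Lambda_k \le C_1 \Theta_0 + C_2 (\Phi_0 + \Psi_0 + K \Lambda_k).
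$$
For large $\lambda_0$ this gives $\Lambda_k \le C E_0 / \sqrt{\lambda} \le \rho$. Hence
$\| x_k - \overline{x} \| \le 2 \rho$. Moreover,
$\lambda \mu_k^{\sigma} \le F_{\lambda}(\xi_0) - f(x_k) \le 1 + K \rho \le \lambda$, so that $\mu_k \le 1$. Induction
completes the proof.
\end{proof}

\begin{remark}
Let $1 < \sigma < 2$, let $\lambda$ be large, and let $\overline{x} = x^*$ be a nondegenerate solution. For any feasible
$x' \ne x^*$ close to $x^*$ the interior of $\mathcal{N}_{\delta}$ contains points with $u = p$ that tend to $(x', 0)$, and
along them $E_0 \to 0$. Thus, from one and the same open set of starting points, the method of
Theorem~\ref{ThmConvergence} finds the solution, while every regularized Newton sequence with constant $\eta$ and steps no
longer than $\rho$ misses it.
\end{remark}

For the standard function the same trapping argument applies to a line search with a modified Hessian. This
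complements Theorem~\ref{ThmFailure} for nonlinear constraints.

\begin{proposition}
Let $\alpha = \sigma = 1$ and $\ell, L, \eta > 0$. Consider sequences with $\mu_k > 0$ and
$\xi_{k + 1} = \xi_k - t_k H_k^{-1} \nabla F_{\lambda}(\xi_k)$, where the $t_k > 0$ satisfy the Armijo condition with
constant $\eta$, and the symmetric matrices $H_k$ satisfy
$$
  \ell I \preceq H_k \preceq \nabla^2 F_{\lambda}(\xi_k) + L (1 + \nu_k) I.
$$
Here $\nu_k$ is the least $\nu \ge 0$ for which $\nabla^2 F_{\lambda}(\xi_k) + \nu I \succeq 0$. Then
Theorem~\ref{ThmTrustRegion} holds for these sequences with $\lambda^{1/4}$ in place of $\sqrt{\lambda}$.
\end{proposition}

\begin{proof}
We keep the notation of the previous proof. Since $D = 0$, (\ref{Hess}) gives $\nu_k \le \| W \| \le 3 K R$. The vector
$\zeta = (J^{\dagger} c, \mu)$ has norm at most $C \mu R$, and the last two terms of (\ref{Hess}) vanish on it. Hence for
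large $\lambda$
$$
  \langle H \zeta, \zeta \rangle \le C \mu^2 R^3, \quad
  \langle \nabla F_{\lambda}, \zeta \rangle = \langle \nabla f, J^{\dagger} c \rangle + \Phi + \Psi \ge \frac{\mu R^2}{2}.
$$
Let $s = - H^{-1} \nabla F_{\lambda}$. By the Cauchy--Schwarz inequality,
$$
  \langle H s, s \rangle \ge \frac{\langle \nabla F_{\lambda}, \zeta \rangle^2}{\langle H \zeta, \zeta \rangle}
  \ge \frac{\sqrt{\lambda}}{C}.
$$
Also $\langle H s, s \rangle \ge \ell \| s \|^2$. Taking the geometric mean of the two bounds one obtains
$F - F_+ \ge \eta t \langle H s, s \rangle \ge \lambda^{1/4} \| x_+ - x \| / C$. It remains to repeat the last paragraph of
the previous proof.
\end{proof}

Theorem~\ref{ThmTrustRegion} does not extend to $\sigma \ge 2$. Indeed, for $f(z, y) = z^2 / 2$, $c(z, y) = y$ and
$y_0 = 0$ the choice $\nu_k \equiv 1$ gives a regularized Newton sequence with constant $1/2$ and $z_k = 2^{-k} z_0$.
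So for these exponents one has to specify the rule for the radius. We treat one standard rule, and make no claim about
others.

Fix $\eta \in (0, 1)$ and $0 < \Delta_{\min} \le \Delta_{\max}$. Each iteration of the \textit{backtracking trust-region
method} starts with a radius $\Delta \in [\Delta_{\min}, \Delta_{\max}]$. The radius is halved until a global minimizer
$s$ of $Q$ on the ball $\| s \| \le \Delta$ satisfies $\mu_+ > 0$ and
$F_{\lambda}(\xi) - F_{\lambda}(\xi + s) \ge - \eta Q(s)$.

\begin{theorem} \label{ThmLargeSigma}
Let $\sigma \ge 2$, $\lambda > 0$, $x = (z, y) \in \mathbb{R}^2$ and $c(x) = y$. Let $f$ be any $C^2$ function such that
$f(x) = z$ for $z \ge -1 - \Delta_{\max}$; for instance, $f$ can be convex and attain its minimum. Then there exist
$C, \delta > 0$ such that from any starting point with
$$
  z_0 > 0, \quad 0 < \mu_0 < \delta, \quad \mu_0 < \Phi_0 < 2 \mu_0
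$$
the backtracking trust-region method converges to a point $(z_{\infty}, 0, 0)$ with
$z_{\infty} \ge z_0 - C \mu_0 > -1$. The point $(z_{\infty}, 0)$ is feasible, but not stationary.
\end{theorem}

\begin{proof}
Put $\chi = \Phi / \mu$. We first examine one iteration under the assumptions
\begin{equation} \label{OneStep}
  z > -1, \quad \Psi \le \omega \Phi, \quad |y| \le \omega \mu, \quad \mu (2 + 1 / \chi) < \Delta_{\min},
\end{equation}
where $\omega > 0$ is small. By (\ref{E1}) every trial step has $\nu > 0$, so its length is equal to the radius. Denote
$$
  q = \frac{\nu \mu^2}{\alpha \Phi}, \quad \psi = \frac{\sigma \Psi}{\alpha \Phi}, \quad
  \beta = \frac{\nu \varepsilon}{1 + \nu \varepsilon}.
$$
Equations (\ref{E1})--(\ref{E3}) become
\begin{gather}
  d_z = - \frac{\mu}{\alpha q \chi}, \quad d_y = a y, \quad \text{where } a = - (1 - \beta) (1 + \alpha \tau),
  \label{StepXY} \\
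  \big[ q - \alpha + 1 + (\sigma - 1) \psi + 2 \alpha \beta \big] \tau = 1 + \psi - 2 \beta. \label{StepTau}
\end{gather}
By (\ref{Hess}), the minimum over $d$ of the quadratic form of $\nabla^2 F_{\lambda} + \nu I$ is equal to
$\alpha \Phi \tau^2$ times the bracket in (\ref{StepTau}). Hence the bracket is nonnegative for every trial step. Since
$\nu \varepsilon = \alpha q y^2 / (2 \mu^2)$, both $\psi$ and $\beta$ are $o(1)$ as $\omega \to 0$, uniformly for $q$ in
bounded sets.

The function $\Gamma(\tau) = \alpha^2 \tau^2 (1 - \tau)^{-\alpha - 1}$ increases on $(0, 1)$, and
$$
  \Gamma \Big( \frac{1}{\alpha + 1} \Big) = \Big( 1 + \frac{1}{\alpha} \Big)^{\alpha - 1} > 1.
$$
Therefore one can fix $q_0 > \alpha$ and $L > 2$ such that $\Gamma(1 / (L q_0 - \alpha + 1)) > 1$.

\textit{Steps with large $q$ are accepted.} Let $q \ge q_0$. By (\ref{StepTau}),
$|\tau| \le (1 + \psi) / (q - \alpha + 1)$. For small $\omega$ this is at most $C / q$, and it is bounded above by a
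constant less than one. After the step the penalty terms are equal to
$\Phi (1 + a)^2 (1 - \tau)^{-\alpha} + \Psi (1 - \tau)^{\sigma}$. Hence
$$
  | F_{\lambda}(\xi + s) - F_{\lambda}(\xi) - Q(s) | \le C \Phi |\tau| (a^2 + \tau^2)
  \le \frac{C \Phi}{q} (1 - \beta + \tau^2).
$$
The step minimizes $Q + \nu \| \cdot \|^2 / 2$, and the minimum of this function along the $y$-axis is
$-(1 - \beta) \Phi$. Consequently,
$$
  - Q(s) \ge \frac{\nu}{2} \| s \|^2 + (1 - \beta) \Phi \ge
  \Phi \Big( \frac{1}{2 \alpha q \chi^2} + \frac{\tau^2}{2} + 1 - \beta \Big).
$$
Thus the ratio of the actual to the predicted decrease differs from one by at most $C \min\{ \chi^2, 1 / q \}$. So there
exist $\chi_1 > 0$ and $q_1 \ge q_0$, independent of $\omega$, such that all trial steps with $q \ge \overline{q}$ are
accepted, where $\overline{q} = q_0$ if $\chi \le \chi_1$, and $\overline{q} = q_1$ otherwise.

\textit{The first radius is rejected.} If $q \le q_0$, then the right-hand side of (\ref{StepTau}) is $1 + o(1)$, and
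therefore $\tau > 0$. If $q < 1$, then the bracket is at most $o(1)$, because $\alpha \ge 2$, and hence $\tau > 1$. Thus
an accepted step has $q \ge 1$ and $|\tau| < 1$. By (\ref{StepXY}) it satisfies $|d_z| \le \mu / \chi$ and
$\| s \| \le \mu (2 + 1 / \chi) < \Delta_{\min}$.

\textit{The accepted step has $q < L \overline{q}$.} For $q \ge q_0$ the bracket is positive, and we denote the unique
step by $s(q)$. The length of a minimizer of $Q + \nu \| \cdot \|^2 / 2$ does not increase with $\nu$. Hence all radii
less than $\| s(\overline{q}) \|$ are accepted. The halving therefore terminates, and it does so at a radius
$\Delta \ge \| s(\overline{q}) \| / 2$. On the other hand, when $q$ changes from $\overline{q}$ to $L \overline{q}$, the
component $d_z$ is divided by $L$, and the length of $(d_y, - \tau \mu)$ is multiplied by
$$
  \frac{\overline{q} - \alpha + 1}{L \overline{q} - \alpha + 1} + o(1) < \frac{1}{2}.
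$$
Thus $\Delta > \| s(L \overline{q}) \|$, and $q < L \overline{q}$.

For the accepted step, (\ref{StepTau}) and (\ref{StepXY}) now give
$$
  \tau \ge \frac{1}{L \overline{q} - \alpha + 1} - o(1), \quad
  \frac{\chi_+}{\chi} = \frac{(1 + a)^2}{(1 - \tau)^{\alpha + 1}} = (1 + o(1)) \Gamma(\tau).
$$
Fixing a sufficiently small $\omega$ one obtains constants $\tau_0, \Gamma_0 \in (0, 1)$ such that (\ref{OneStep})
implies
$$
  \tau \ge \tau_0, \quad \chi_+ \ge \Gamma_0 \chi, \quad \text{and} \quad \chi_+ \ge \chi \ \text{ if } \chi \le \chi_1.
$$

Put $\chi_* = \min\{ 1, \Gamma_0 \chi_1 \}$. If (\ref{OneStep}) holds at $\xi_0, \ldots, \xi_{k - 1}$, then
$$
  \chi_k \ge \chi_*, \quad \mu_k \le (1 - \tau_0)^k \mu_0, \quad 0 \le z_0 - z_k \le \frac{\mu_0}{\chi_* \tau_0}.
$$
Since $F_{\lambda}$ decreases, $\Phi_k \le \Phi_0 + \Psi_0 + z_0 - z_k \le C \mu_0$. Therefore
$$
  \frac{\Psi_k}{\Phi_k} \le \frac{\lambda \mu_0^{\sigma - 1}}{\chi_*}, \quad
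  \frac{y_k^2}{\mu_k^2} = 2 \Phi_k \mu_k^{\alpha - 2} \le 2 C \mu_0.
$$
For small $\delta$ these bounds imply (\ref{OneStep}) at $\xi_k$. By induction they hold for all $k$. Hence
$\mu_k \to 0$, $y_k \to 0$, and the decreasing sequence $\{ z_k \}$ converges as claimed.
\end{proof}

\end{document}
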